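\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Nash equilibria under a relative VaR constraint]{A short derivation of the two agent Nash equilibria under a relative value at risk constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two agents with logarithmic utility trade in a complete market on an atomless probability space. Each has to reach a fraction of the other's terminal wealth with a prescribed probability. B\"auerle and G\"oll classified the Nash equilibria of this game. We give a short proof of their theorem for all parameter values. A pointwise bound and one exchange of payoffs show that the richer agent holds her unconstrained optimum, unless all probabilities and fractions equal one. What remains is a one agent problem with a constant benchmark. The method also gives their theorem for a common power utility, where the two fractions are not both one and the state price density has a continuous distribution. Finally, for $n$ agents with logarithmic utility whose probabilities are below one and sum to at most one, we recover the form of the equilibria and show that the disjointness of the insured events needs a condition on the weights.
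\end{abstract}

\maketitle

\noindent{\small\textsc{Key words:} Nash equilibrium; relative performance; probability constraint; change of num\'eraire}

\section{Introduction}

An investor who is judged against her peers may insist on keeping up with them in a given share of all market scenarios. If the peers do the same, the benchmark of each investor depends on the decisions of the others, and portfolio choice becomes a game. \citet{BG} study this game in a complete market. With two agents, agent $i$ maximizes the expected utility of her terminal wealth $X_i$ subject to her budget and to
\[
\PP(X_i\ge \beta_jX_j)\ge\alpha_i,\qquad j\neq i,
\]
where $\alpha_i,\beta_j\in[0,1]$. Their main result, Theorem~3.3, lists all Nash equilibria under logarithmic utility.\footnote{Numbers refer to the version of \citet{BG} which contains the replicating strategies and the case $\gamma>1$.} Our purpose is to give a simpler proof of it.

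We first recall the earlier work on which the argument rests. Utility maximization above an almost sure lower bound is treated by \citet{Tepla} and \citet{EJL}. \citet{BS} require a constant bound to hold with a given probability only, and \citet{BT} allow a random benchmark. The choice of the cheapest event of given probability by a Neyman--Pearson argument is familiar from quantile hedging, see \citet{FL}. For the use of the log-optimal portfolio as the unit of account see \citet{Long}.

The only proof of the classification known to us is the original one. It distinguishes four parameter cases. Apart from one degenerate case, the two best response formulas are substituted into each other, and the multipliers are found by going through the possible positions of the maxima. The value $\beta_1\beta_2=1$ needs further arguments. One of them uses the optimal choice of the insured event for an arbitrary random benchmark (their Lemma~7.2), which is obtained by discretization, Schur concavity and a passage to the limit.

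We do not solve the coupled equations, and we do not need the optimal event for a random benchmark. In units of the log-optimal portfolio, a best response exceeds the agent's initial capital only where the competitor forces it to. Hence, above the larger of the two capitals, each agent must be forcing the other. This is impossible if $\beta_1\beta_2<1$. If $\beta_1\beta_2=1$, an agent with $\alpha_i<1$ could move such a high payoff, at no loss, to states where nothing forces it, which is again impossible. So the wealth of the richer agent is constant in these units, and the poorer agent faces a constant benchmark.

Two ingredients are shared with the original proof. One is the classical lemma on lower bounds (their Lemma~7.1), which we prove in a few lines. The other is the idea of multiplying by the state price density, averaging, and moving wealth between equally likely events. It occurs in the proof of their Lemma~7.2, and switching payoffs between equally likely states goes back at least to \citet{Dybvig}. Here it is applied once, directly to the equilibrium.

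Section~\ref{sec:market} fixes the market. Section~\ref{sec:log}, together with the lemma in the appendix, contains the whole proof of the main theorem. The other parts reuse it: Section~\ref{sec:power} treats power utility with $\beta_1\beta_2<1$, and Section~\ref{sec:multi} treats $n$ agents with logarithmic utility and small probabilities.

\section{Financial market}\label{sec:market}

The market is complete and free of arbitrage, with state price density $Z_T>0$ on a probability space $(\Omega,\mathcal F,\PP)$. The terminal wealths available from a capital $x>0$ are the random variables $X\ge0$ with $\EE[Z_TX]=x$. As in \citet{BG}, the probability space is continuous, that is, it has no atoms. Thus every event contains events of every smaller probability. Relations between random variables or events, and all uniqueness statements, hold up to null sets.

A utility function is extended to $0$ by its limit, and the expected utility $-\infty$ is allowed. For logarithmic utility we assume $\EE|\ln Z_T|<\infty$, which says that the problem without the probability constraint has a finite value.

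\section{Two agent case}\label{sec:two}

The agents have initial capitals $x_0^1\ge x_0^2>0$ and a common utility function $U$. Let $\alpha_i,\beta_i\in[0,1]$. Given $X_j$, $j\ne i$, agent $i$ solves
\[
(P_2)\ \left\{\begin{array}{l}
\EE U(X_i)\to\max\\
\PP(X_i\ge\beta_jX_j)\ge\alpha_i,\\
\EE[Z_TX_i]=x_0^i,\quad X_i\ge0.
\end{array}\right.
\]

\begin{definition}
A pair $(X_1^*,X_2^*)$ is a \emph{Nash equilibrium} if, for $i=1,2$, the wealth $X_i^*$ solves $(P_2)$ given $X_j^*$.
\end{definition}

\subsection{Logarithmic utility}\label{sec:log}

Let $U=\ln$ and put $Y_i:=Z_TX_i$. This shifts the objective by the constant $\EE\ln Z_T$ and turns $(P_2)$ into
\[
(P_B)\ \left\{\begin{array}{l}
\EE\ln Y\to\max\\
\PP(Y\ge B)\ge\alpha,\\
\EE Y=x,\quad Y\ge0,
\end{array}\right.
\]
with $B=\beta_jY_j$, $\alpha=\alpha_i$ and $x=x_0^i$. We call a solution a \emph{best response} to $B$. Every feasible $Y$ has an \emph{insured event}, by which we mean an event $A\subset\{Y\ge B\}$ with $\PP(A)=\alpha$. Lemma~\ref{lem:floor}, applied with $L=B\1_A$, yields $\lambda\in[0,x]$ such that $\max\{\lambda,B\1_A\}$ is feasible and is either equal to $Y$ or strictly better. Hence every best response satisfies
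\begin{equation}\label{eq:bound}
Y=\max\{\lambda,B\1_A\}\le\max\{x,B\1_A\}.
\end{equation}

One choice of parameters is degenerate. If $\alpha_1=\alpha_2=\beta_1=\beta_2=1$, the two constraints force $Y_1=Y_2$ and therefore $x_0^1=x_0^2$. Conversely, if the capitals agree, the only feasible reply to a wealth $Y$ is $Y$ itself, so every pair $(Y,Y)$ with $\EE Y=x_0^1$ is an equilibrium. In the following steps we assume $\alpha_1\alpha_2\beta_1\beta_2<1$.

\medskip
\noindent\textbf{Step 1: Wealth above the larger capital.}
Let $(Y_1,Y_2)$ be an equilibrium with insured events $A_1,A_2$, and put
\[
G:=\{\max\{Y_1,Y_2\}>x_0^1\}.
\]
Where $Y_i>x_0^1$, inequality \eqref{eq:bound} gives $Y_i\le\beta_jY_j\1_{A_i}$. There $Y_j>x_0^1$ as well, so the same inequality holds with $i$ and $j$ interchanged. Combining the two,
\begin{equation}\label{eq:loop}
x_0^1<Y_i\le\beta_1\beta_2\1_{A_1\cap A_2}\,Y_i\quad\text{on }G,\qquad i=1,2.
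\end{equation}

\medskip
\noindent\textbf{Step 2: The event $G$ is null.}
Suppose that $\PP(G)>0$. By \eqref{eq:loop} we have $\beta_1=\beta_2=1$ and $G\subset A_1\cap A_2$. Hence $\alpha_i<1$ for some $i$, and we can choose events $H\subset G$ and $F\subset A_i^c\subset G^c$ of the same positive probability. Let agent $i$ exchange her average payoffs on these two events:
\[
Y':=\EE[Y_i\mid H]\,\1_F+\EE[Y_i\mid F]\,\1_H+Y_i\1_{(F\cup H)^c}.
\]
Then $\EE Y'=x_0^i$, and Jensen's inequality on $F$ and on $H$ gives $\EE\ln Y'\ge\EE\ln Y_i$. Since $H\subset G$ and $F\subset G^c$,
\begin{equation}\label{eq:unforced}
Y'>x_0^1\ge\max\{x_0^i,Y_j\}\quad\text{on }F.
\end{equation}
In particular $Y'\ge Y_j$ on $(A_i\setminus H)\cup F$, an event of probability $\alpha_i$. So $Y'$ is feasible and is itself a best response to $Y_j$. But then \eqref{eq:unforced} contradicts \eqref{eq:bound}.

Thus $Y_1\le x_0^1$. As $\EE Y_1=x_0^1$, we have $Y_1=x_0^1$ in every equilibrium.

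\medskip
\noindent\textbf{Step 3: Best responses to a constant.}
Consider $(P_B)$ with a constant $B=b\ge0$. If $x<\alpha b$, nothing is feasible. If $x\ge b$, the constant $x$ is feasible, and by Jensen's inequality it is the only best response. Now let $\alpha b\le x<b$, so that $\alpha<1$. The wealths
\begin{equation}\label{eq:YA}
Y^A:=b\1_A+\frac{x-\alpha b}{1-\alpha}\,\1_{A^c},\qquad \PP(A)=\alpha,
\end{equation}
are feasible and all have the same law. If $Y$ is feasible with insured event $A$, then the wealth $\max\{\lambda,b\1_A\}$ from Lemma~\ref{lem:floor} equals $Y^A$, because $\lambda\le x<b$ and its mean is $x$. So $Y$ is either equal to $Y^A$ or strictly worse. Hence the best responses are exactly the $Y^A$.

\medskip
\noindent\textbf{Step 4: The equilibria.}
By Step~2, every equilibrium consists of $Y_1=x_0^1$ and a best response $Y_2$ to the constant $b=\beta_1x_0^1$. Conversely, any such $Y_2$ is at most $x_0^1$ by \eqref{eq:bound}. The constant $x_0^1$ is then feasible for agent~1, and it is optimal by Jensen's inequality. So every such pair is an equilibrium, and Step~3 lists these pairs.

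\medskip
Dividing by $Z_T$, we have proved the following.

\begin{theorem}[Logarithmic utility; Theorem~3.3 of \citealp{BG}]\label{thm:log}
Let $\alpha_i,\beta_i\in[0,1]$ and $x_0^1\ge x_0^2>0$. A Nash equilibrium exists if and only if $x_0^2\ge\alpha_2\beta_1x_0^1$. Under this condition the equilibria are as follows.
\begin{itemize}
\item[a)] For $\alpha_1=\alpha_2=\beta_1=\beta_2=1$, they are the infinitely many pairs $(X,X)$ with $X\ge0$ and $\EE[Z_TX]=x_0^1$.
\item[b)] For $\alpha_2=1$ and $\alpha_1\beta_1\beta_2<1$, the only one is $(x_0^1/Z_T,\,x_0^2/Z_T)$.
\item[c)] For $\alpha_2<1$ and $x_0^2\ge\beta_1x_0^1$, the only one is again $(x_0^1/Z_T,\,x_0^2/Z_T)$. For $\alpha_2<1$ and $x_0^2<\beta_1x_0^1$, they are the pairs
\[
X_1^*=\frac{x_0^1}{Z_T},\qquad
X_2^*=\frac{\beta_1x_0^1}{Z_T}\,\1_{A_2}+\frac{x_0^2-\alpha_2\beta_1x_0^1}{(1-\alpha_2)Z_T}\,\1_{A_2^c},
\]
where $A_2$ is any event with $\PP(A_2)=\alpha_2$.
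\end{itemize}
\end{theorem}

\begin{remark}
\begin{itemize}
\item[a)] In the last family, different events give different equilibria. The family is therefore infinite if $\alpha_2>0$. If $\alpha_2=0$, its members agree almost surely.
\item[b)] The proof covers the boundary case $x_0^2=\alpha_2\beta_1x_0^1$ with $\alpha_2<1$, in which agent~2 has expected utility $-\infty$. If one admits only wealths of finite expected utility, the equilibria are those in the list for which both expected utilities are finite.
\end{itemize}
\end{remark}

\subsection{Power utility}\label{sec:power}

Let $U(x)=x^{1-\gamma}/(1-\gamma)$ with $\gamma>0$, $\gamma\ne1$. We assume that $\varepsilon_\gamma:=\EE[Z_T^{1-1/\gamma}]$ is finite and that $Z_T$ has a continuous distribution function, so that there are $z_\alpha\in[0,\infty]$ with $\PP(Z_T\le z_\alpha)=\alpha$. Both assumptions are implicit in \citet{BG}. Put
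\[
N:=\frac{Z_T^{-1/\gamma}}{\varepsilon_\gamma},\qquad
\frac{d\QQ}{d\PP}:=Z_TN,\qquad
A^*:=\begin{cases}\{Z_T\ge z_{1-\alpha_2}\},&\gamma<1,\\ \{Z_T\le z_{\alpha_2}\},&\gamma>1.\end{cases}
\]

\begin{theorem}[Power utility; Theorem~3.6 of \citealp{BG}]\label{thm:power}
Under these assumptions, let $\beta_1\beta_2<1$ and $\beta_1x_0^1>x_0^2\ge\beta_1x_0^1\QQ(A^*)$. Then there is exactly one Nash equilibrium, namely
\[
X_1^*=x_0^1N,\qquad
X_2^*=\Big(\beta_1x_0^1\1_{A^*}+\frac{x_0^2-\beta_1x_0^1\QQ(A^*)}{1-\QQ(A^*)}\,\1_{(A^*)^c}\Big)N.
\]
\end{theorem}

\begin{proof}
For $Y_i:=X_i/N$ we have $\EE[Z_TX_i]=\EE_\QQ Y_i$ and $\EE U(X_i)=\varepsilon_\gamma^\gamma\,\EE_\QQ U(Y_i)$, and the constraint reads $\PP(Y_i\ge\beta_jY_j)\ge\alpha_i$. Lemma~\ref{lem:floor} under $\QQ$ gives \eqref{eq:bound} and hence \eqref{eq:loop}. Since $\beta_1\beta_2<1$, the event $G$ is null. As in Step~4, the equilibria are therefore the pairs consisting of $Y_1=x_0^1$ and a best response of agent~2 to $b:=\beta_1x_0^1$.

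For an event $A$ with $b\,\QQ(A)\le x_0^2$, define $Y^A$ by \eqref{eq:YA} with $x=x_0^2$ and with $\QQ(A)$ in place of $\alpha$. The wealth $Y^{A^*}$ is feasible. By Lemma~\ref{lem:floor}, a feasible $Y$ with insured event $A$ is either equal to $Y^A$ or strictly worse. It remains to show that $Y^A$ is strictly worse than $Y^{A^*}$ if $A\ne A^*$.

In that case $A\setminus A^*$ and $A^*\setminus A$ have the same positive probability under $\PP$. By the choice of $A^*$, every value of $d\QQ/d\PP$ on the first event exceeds every value on the second. Hence $\QQ(A)>\QQ(A^*)$. Since $\QQ$ has no atoms, there is $A'\supset A^*$ with $\QQ(A')=\QQ(A)$. Then $Y^{A'}$ has the same law under $\QQ$ as $Y^A$. Moreover, $Y^{A'}\ge b\1_{A^*}$, and $Y^{A'}\neq Y^{A^*}$ on $A'\setminus A^*$. By Lemma~\ref{lem:floor} it is strictly worse than $Y^{A^*}$.
\end{proof}

\section{Multi agent case}\label{sec:multi}

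Now there are $n$ agents with logarithmic utility and capitals $x_0^i>0$. The constraint of agent $i$ is $\PP(X_i\ge\sum_{j\ne i}\beta_{ij}X_j)\ge\alpha_i$ with $\beta_{ij}\in[0,1]$, and a Nash equilibrium is again a vector of mutual best responses. For small probabilities, Step~3 can also replace the result on random benchmarks in the proof of Theorem~4.2 of \citet{BG}. Our statement differs from theirs in the points explained in Remark~\ref{rem:multi}.

\begin{theorem}\label{thm:multi}
Let $\alpha_i<1$ for all $i$ and $\alpha_1+\dots+\alpha_n\le1$. For every Nash equilibrium there are events $A_i$ with $\PP(A_i)=\alpha_i$ and numbers $\lambda_i\in[0,x_0^i]$ such that, with $b_i:=\sum_{j\ne i}\beta_{ij}\lambda_j$, we have $\alpha_ib_i\le x_0^i$ and
\begin{equation}\label{eq:multi}
Z_TX_i^*=\max\{x_0^i,b_i\}\1_{A_i}+\lambda_i\1_{A_i^c},\qquad
\lambda_i=\frac{x_0^i-\alpha_i\max\{x_0^i,b_i\}}{1-\alpha_i}.
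\end{equation}
If agent $i$ has finite expected utility, then $\lambda_i>0$. If $\beta_{ij}+\beta_{ji}>0$ for all $i\ne j$, the $A_i$ can be chosen pairwise disjoint.
\end{theorem}

\begin{proof}
Put $Y_i:=Z_TX_i^*$ and $B_i:=\sum_{j\ne i}\beta_{ij}Y_j$, and choose insured events $A_i$. By \eqref{eq:bound}, $Y_i=\max\{\lambda_i,B_i\1_{A_i}\}$ with $\lambda_i\in[0,x_0^i]$. As $\PP(A_i^c)>0$, finite expected utility requires $\lambda_i>0$. Moreover $B_i\ge b_i$, with equality outside $\bigcup_{j\ne i}A_j$ and thus with probability at least $\alpha_i$.

Replacing $B_i$ by $b_i$ enlarges the feasible set of agent $i$, so $\alpha_ib_i\le x_0^i$. By Step~3, some best response to $b_i$ has an insured event inside $\{B_i=b_i\}$ and is therefore feasible against $B_i$. Consequently $Y_i$ is a best response to $b_i$ as well.

If $b_i\le x_0^i$, Step~3 gives $Y_i=x_0^i=\lambda_i$, and \eqref{eq:multi} holds with any event in place of $A_i$. If $b_i>x_0^i$, call agent $i$ \emph{active}. Then $Y_i$ is of the form \eqref{eq:YA}, with $A=\{Y_i\ge b_i\}\supset A_i$. Hence $A=A_i$, which proves \eqref{eq:multi}.

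Let $i\ne j$ be active with $\beta_{ij}>0$. On $A_i$ we have $B_i\le Y_i=b_i$, which forces $Y_j=\lambda_j$. On $A_j$ we have $Y_j=b_j>\lambda_j$. So $A_i\cap A_j$ is null. Under the condition on the weights, the events of the active agents are therefore disjoint. Since $\sum_i\alpha_i\le1$, the other events can be placed disjointly in the rest of $\Omega$.
\end{proof}

\begin{remark}\label{rem:multi}
The assumption $\alpha_i<1$ is needed for \eqref{eq:multi} to make sense, and $\lambda_i=0$ can occur because we allow the expected utility $-\infty$. The disjointness is stated in \citet{BG} without a condition on the weights, but it can fail when weights vanish. Take $n=3$, capitals $3,2,2$, all $\alpha_i=1/3$, $\beta_{21}=\beta_{31}=1$ and all other weights zero. By Step~3, for any event $A$ of probability $1/3$,
\[
Y_1=3,\qquad Y_2=Y_3=3\cdot\1_A+\tfrac32\cdot\1_{A^c}
\]
is an equilibrium, and here necessarily $A_2=A_3=A$.
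\end{remark}

\section{Conclusion}

Apart from one degenerate choice of parameters, the two agent game with logarithmic utility reduces to a one agent problem. The bound \eqref{eq:bound} and a single exchange fix the wealth of the richer agent before any multiplier is computed. Existence, uniqueness and multiplicity of equilibria are then read off from the best responses to a constant. For power utility with $\beta_1\beta_2<1$ the same reduction applies. There the price of insuring an event depends on its location, and this singles out one equilibrium.

\section{Appendix}

\subsection{Utility maximization above a lower bound}

Let $U$ be the logarithm or a power utility, and let $\QQ$ be a probability measure. In Sections~\ref{sec:log} and~\ref{sec:multi} we take $\QQ=\PP$. Since $U$ lies below its tangents, $\EE_\QQ U(Y)\in[-\infty,\infty)$ is well defined for every integrable $Y\ge0$. The following fact is classical, see \citet{EJL} and Lemma~7.1 of \citet{BG}.

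\begin{lemma}\label{lem:floor}
Let $Y\ge L\ge0$ be random variables with $\EE_\QQ Y=x\in(0,\infty)$. There is $\lambda\in[0,x]$ such that $\hat Y:=\max\{\lambda,L\}$ satisfies $\EE_\QQ\hat Y=x$, and either $Y=\hat Y$ or $\EE_\QQ U(Y)<\EE_\QQ U(\hat Y)$.
\end{lemma}

\begin{proof}
The continuous function $\lambda\mapsto\EE_\QQ\max\{\lambda,L\}$ is at most $x$ at $0$ and at least $x$ at $x$. This gives $\lambda$. If $\lambda=0$, then $Y\ge\hat Y$ and the means agree, so $Y=\hat Y$. If $\lambda>0$, then $U(\hat Y)$ is integrable. The function $y\mapsto U(y)-U'(\lambda)y$ increases strictly up to $\lambda$ and decreases strictly afterwards, so $\hat Y$ is its only maximizer on $[L,\infty)$. Thus
\[
U(Y)-U'(\lambda)Y\le U(\hat Y)-U'(\lambda)\hat Y,
\]
with strict inequality where $Y\ne\hat Y$. Taking expectations finishes the proof.
\end{proof}

\end{document}
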